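\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[theorem]
\newtheorem{assumption}{Assumption}[section]
\allowdisplaybreaks

\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\w}{\bv{w}}
\newcommand{\x}{\bv{x}}
\newcommand{\y}{\bv{y}}
\newcommand{\z}{\bv{z}}
\newcommand{\vv}{\bv{v}}
\newcommand{\bmu}{\bv{\mu}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\POW}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Bin}{\mathrm{Binomial}}
\newcommand{\pt}{\tilde{p}}
\newcommand{\ourtitle}{When More Allocations Increase the Power of the Randomization Test}

\title{\ourtitle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the power of the one-sided difference-in-means randomization test depends on the number $R$ of mirrored pairs of allocations sampled from a two-arm design. Krieger, Azriel, Sklar and Kapelner proved that power increases along the values of $R$ at which the level is attainable. They assumed normal errors, zero covariate imbalance and a single common correlation between allocations. We first remove the correlation assumption: under the other two, power increases strictly along these values for every mirrored design and every sample size. In their model we also prove their conjecture that power decreases in the common correlation.

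We then remove all three assumptions for large samples and local alternatives. Here the allocations are nearly orthogonal with high probability, the covariate imbalance has a limit law, and the errors are iid with a tail condition and a density component bounded below on some interval. Power increases along attainable $R$, at every rational level below $1/2$ and every effect size, if and only if the limiting null density of the statistic is log-concave. This holds simultaneously for all $R$ up to an explicit bound. For complete randomization, rerandomization and matching, the bound exceeds every power of the sample size when the errors have all moments. In that range we also find the exact first-order cost of using only $R$ pairs.
\end{abstract}

\section{Introduction}\label{sec:intro}

We aim to determine when a randomization test becomes more powerful as more allocations are used. The setting is a treatment-control experiment on $n$ subjects whose covariates are known in advance. The \emph{design} is the set of \emph{allocations} that the experimenter is willing to run. It is usually too large to list, so both the experiment and the test are based on a random subset of $R$ allocations and their mirror images.

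\citet{Krieger2020} proved that power increases with $R$ when the errors are normal, the covariate is exactly balanced, and all sampled allocations have the same pairwise correlation $\rho$. The last condition is severe. Vectors with a common correlation $\rho\in[0,1)$ are linearly independent, so it forces $R\le n$, whereas the resulting advice is to use thousands of allocations in small experiments. Their simulations suggest that monotonicity holds much more widely. They also conjectured that power decreases in $\rho$, and proved this for $R=2$.

We show that under normality and exact balance no condition on the correlations is needed, and we prove the conjecture. Neither normality nor balance can simply be deleted. Our main result replaces both in large samples. For local alternatives, nearly orthogonal designs and iid errors with some smoothness and tail decay, monotonicity over an explicit growing range of $R$ is governed by one property: log-concavity of the limiting null density.

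Section~\ref{sec:formulation} defines the test and its power. Section~\ref{sec:results} gives the assumptions and results, and Section~\ref{sec:examples} applies them to common designs and gives two counterexamples. Section~\ref{sec:discussion} relates the results to earlier work and lists what remains open. Formal statements and proofs are in the Appendix.

\section{Formulation}\label{sec:formulation}

Let $n$ be even. An allocation is a vector $\w\in\{-1,+1\}^n$ with $\w^\top\bv{1}=0$. A design is a set $\W_D$ of allocations that contains $-\w$ whenever it contains $\w$. It thus consists of $M$ mirrored pairs. The correlation of two allocations is $r(\w,\w'):=\w^\top\w'/n$. If $\w$ is run, the response is
\begin{equation}\label{eq:model}
\y=\beta\w+\bmu+\z,\qquad \beta>0.
\end{equation}
The vector $\bmu$ is fixed, and the error vector $\z$ is random and independent of the allocations. \citet{Krieger2020} take $\bmu=\beta_x\x$ for an observed covariate $\x$. Here $\bmu$ may also contain nonlinear covariate effects and a fixed unobserved component. We write $\gamma:=\sqrt n\beta$, and we call $b(\w):=\w^\top\bmu/\sqrt n$ the \emph{imbalance} of $\w$.

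To run the experiment, draw $R$ of the $M$ pairs uniformly without replacement, and call their union $\W_{2R}$. Then draw $\w$ uniformly from $\W_{2R}$. Up to scale, the difference in means computed under an allocation $\w'$ is
\begin{equation}\label{eq:score}
S(\w'):=\frac{\w'^\top\y}{\sqrt n}=\gamma\, r(\w,\w')+b(\w')+\frac{\w'^\top\z}{\sqrt n}.
\end{equation}
Let $J:=\#\{\w'\in\W_{2R}:S(\w')\ge S(\w)\}$ be the rank of the allocation that was run. At level $\alpha\in(0,1/2)$, the test rejects with probability
\begin{equation}\label{eq:test}
t_J:=\min\{1,(2\alpha R-J+1)_+\}.
\end{equation}
We call $R$ \emph{attainable} if $2\alpha R$ is an integer. For such $R$ the test rejects exactly when $J\le 2\alpha R$, and it is the test of \citet{Krieger2020}. For other $R$ it is the usual randomized version. If $\alpha$ is rational, the attainable values are the multiples of an integer $d\ge2$; for example, $d=10$ when $\alpha=0.05$.

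The power is $\POW_R:=\E[t_J]$, averaged over $\W_{2R}$, $\w$ and $\z$. In particular, $\POW_M$ is the power of the test that uses the whole design.

\section{Results}\label{sec:results}

We begin with a fixed sample size and an arbitrary design. Let $V$ be the linear span of $\W_D$.

\begin{assumption}[Spherical noise on the span of the design]\label{ass:sph}~\\
The projection of $\bmu+\z$ onto $V$ has a density $\ell(\|\cdot\|)$ on $V$, where $\ell$ is nonincreasing.
\end{assumption}

This holds, with $\ell$ strictly decreasing, if $b\equiv0$ on $\W_D$ and the $z_i$ are iid normal. These are the balance and normality conditions used by \citet{Krieger2020}. Spherical multivariate $t$ errors also qualify. Theorem~\ref{thm:exact} shows that under this assumption alone,
\begin{equation}\label{eq:chain}
\POW_1\le\POW_2\le\cdots\le\POW_M .
\end{equation}
If $\ell$ is strictly decreasing, then $\POW_{R+1}=\POW_R$ exactly when $R$ is attainable. Power is therefore strictly increasing along the attainable values.

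The proof writes power as an integral of a concave function of a sample proportion. The same formula settles the role of $\rho$. Theorem~\ref{thm:rho} shows that in the equicorrelated normal model, power is strictly decreasing in $\rho\in[0,1)$ for every $\gamma>0$ and every $R$ with $2\alpha R\ge1$.

We now turn to nonnormal errors and nonzero imbalance. Consider a sequence of designs and vectors $\bmu$ with $n\to\infty$, and keep $\gamma>0$ fixed.

\begin{assumption}[Errors with a continuous component]\label{ass:err}~\\
The $z_i$ are iid from a law $Q$ that does not depend on $n$. It has variance one, and on some interval it dominates a positive multiple of Lebesgue measure.
\end{assumption}

\begin{assumption}[Large correlations and large errors are rare]\label{ass:rare}~\\
Let $\w,\w'$ be independent and uniform on $\W_D$. For some $\kappa\in(0,1/2]$, with $T:=n^{\kappa/10}$,
\[
\eta_n:=\PP\big(|r(\w,\w')|>n^{-\kappa}\big)+n\,\PP(|z_1|>T)+e^{-T}=O(1/n).
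\]
\end{assumption}

\begin{assumption}[The imbalance has a limit law]\label{ass:imb}~\\
For $\w$ uniform on $\W_D$, $b(\w)$ converges in distribution to a law $\nu$.
\end{assumption}

The limiting null density of $S$ is then $f:=\nu*\phi$, where $\phi$ is the standard normal density. It is symmetric, positive and real analytic. Let $\psi:=f'/f$, let $q$ be the upper $\alpha$ quantile of $f$, and define
\begin{equation}\label{eq:K}
K:=\frac{\alpha(1-2\alpha)}{4}\,\frac{f(q-\gamma)}{f(q)^2}\,\big\{\psi(q-\gamma)-\psi(q)\big\},
\qquad R_n^*:=\eta_n^{-1/40}.
\end{equation}

Theorem~\ref{thm:main} has three conclusions, all for rational $\alpha$. First, if $R\to\infty$ through attainable values with $R\le R_n^*$, then
\begin{equation}\label{eq:rates}
\POW_M-\POW_R=\frac{K+o(1)}{R},\qquad \POW_{R+d}-\POW_R=\frac{dK+o(1)}{R^2}.
\end{equation}
Second, if $f$ is log-concave, then for all large $n$,
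\begin{equation}\label{eq:mono}
\POW_{R+d}>\POW_R\quad\text{for every attainable } R\le R_n^*.
\end{equation}
Third, if $f$ is not log-concave, then for some $\alpha$ and $\gamma$ and all large $n$, the inequality is reversed for every attainable $R$ between a constant and $R_n^*$.

The difficulty lies in the range of $R$. For fixed $R$, a central limit theorem would suffice. But $R_n^*$ can exceed every power of $n$, and then the increments in Equation~\ref{eq:rates} are smaller than the error bound of an Edgeworth expansion of any fixed order. We avoid expansions. Instead we show that, up to a negligible perturbation, the $p$-value has a density whose \emph{derivative} converges near $\alpha$.

\section{Examples}\label{sec:examples}

\paragraph{Common designs.}
Take $\kappa=1/8$. If $|\W_D|\ge 2^ne^{-\sqrt n}$, then Hoeffding's inequality on the full cube gives
\[
\PP(|r|>n^{-1/8})\le2\exp(\sqrt n-n^{3/4}/2).
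\]
For large $n$ this covers balanced complete randomization. It also covers every mirrored rerandomization rule that accepts at least a fraction $e^{-\sqrt n/2}$ of the balanced allocations. Under pairwise matching, $r$ is an average of $n/2$ independent signs, and the probability is at most $2\exp(-n^{3/4}/4)$.

For these designs, if $Q$ has all moments, then Assumption~\ref{ass:rare} holds and $R_n^*$ grows faster than every power of $n$. If $\E\exp(|z_1|^\delta)<\infty$ for some $\delta>0$, then $R_n^*\ge\exp(n^c)$ for some $c>0$ and all large $n$. Lognormal errors are of the first kind. Uniform, exponential and finite normal mixture errors are of the second.

Now let $\bmu=\beta_x\x$, with $\x$ centered, $\|\x\|^2/n\to1$ and $\max_i x_i^2/n\to0$. Under complete randomization $\nu$ is normal, by the finite population central limit theorem \citep{Hajek1961}. Under rerandomization by $|\w^\top\x|\le a_n\sqrt n$ with $a_n\to a\in[0,\infty)$, it is therefore a truncated normal or a point mass. Under matching it is normal or a point mass by Lindeberg's theorem, provided that the mean squared difference of $\x$ within pairs converges. Convolution preserves log-concavity \citep{Prekopa1973}, so Equation~\ref{eq:mono} holds in all these cases. As an illustration, $f=\phi$, $\alpha=0.05$ and $\gamma=2.5$ give $K\approx0.73$.

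\paragraph{One outlying covariate value.}
Take complete randomization, standard normal errors and $\bmu=(a\sqrt n,0,\ldots,0)^\top$. Then $b(\w)=\pm a$ and $\psi(s)=-s+a\tanh(as)$, so $f$ is log-concave exactly when $|a|\le1$. For $a=4$, $\alpha=0.05$ and $\gamma=7$ we have $q\approx5.28$, $\psi(q)\approx-1.28$ and $\psi(q-\gamma)\approx-2.28$. Hence $K<0$. For large $n$, adding allocations lowers the power along all attainable $R$ from a constant up to $\exp(n^c)$. So Equation~\ref{eq:chain} can fail without balance, even for normal errors.

\paragraph{Nonnormal errors in a small experiment.}
Take $\bmu=\bv{0}$, three matched pairs of subjects (so $M=4$) and $\alpha=1/4$. Let $\pi_j:=\PP(J=j)$ in the full design. Then $\POW_4=\pi_1+\pi_2$ and $\POW_2=\pi_1+\frac23\pi_2+\frac13\pi_3$.

Write the treated-minus-control differences as $2\beta+e_i$. The rank $J$ counts the subsets of these differences with nonpositive sum, including the empty subset. So for $j=2,3$, apart from ties, $J=j$ means that exactly one difference is negative and that it is the $(j-1)$th smallest in absolute value.

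Let each $z_i$ be $0$ or standard normal with equal probability. Then $e_i=0$ with probability $1/4$, and otherwise $e_i$ is continuous and symmetric. As $\beta\downarrow0$,
\[
\pi_2\to\tfrac18\left(\tfrac34\right)^3,\qquad
\pi_3\to\tfrac18\left(\tfrac34\right)^3+3\cdot\tfrac14\left(\tfrac34\right)^2\cdot\tfrac14,\qquad
\POW_2-\POW_4\to\tfrac{9}{256}.
\]
Fix a small $\beta>0$. No nonempty subset sum has an atom at zero, so $\POW_2>\POW_4$ still holds if the atom of the error law is replaced by a sufficiently narrow normal. After rescaling, this law satisfies Assumption~\ref{ass:err}. Monotonicity for such errors can therefore fail at small $n$, even with exact balance.

\section{Discussion}\label{sec:discussion}

We asked when more allocations give more power. With normal errors and exact balance they always do, whatever the correlations. In the large samples of Assumptions~\ref{ass:err}--\ref{ass:imb}, the shape of the error law no longer matters, and the answer depends on the law of the imbalance. This gives one more reason to balance covariates. Indeed, $\psi'(s)+1$ is the variance of an exponential tilt of $\phi(a)\nu(da)$, so $f$ is log-concave whenever $|b(\w)|$ never exceeds the error standard deviation.

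The closest result is Theorem A.4 of \citet{Krieger2020}, which Theorems~\ref{thm:exact} and~\ref{thm:main} extend. Theorem~\ref{thm:rho} extends their Theorem A.1 from $R=2$ to every $R$. \citet[Propositions 3 and 4]{Yanagi2022} obtain monotonicity in the number of allocations and in $\rho$ for unmirrored designs with possibly unequal arms. They too assume normal errors and a common correlation.

Sampling the reference set goes back to \citet{Dwass1957}. For independent draws, \citet{Hope1968} proved monotonicity under a monotone likelihood ratio, and \citet{Jockel1986} proved it when the power of the full test is concave in the level. The beta mixture in Lemma~\ref{lem:beta} comes from this literature. See also \citet{Hall1989} on the power lost through simulation, and \citet{Gaigall2026} for bounds under shape conditions on the law of the $p$-value. Theorem~\ref{thm:main} assumes nothing about that law at finite $n$; most of its proof is spent deriving the needed regularity from the design and the errors. \citet{Cha2026} show that the power of the nonrandomized Monte Carlo permutation test falls between attainable values. This is consistent with Equation~\ref{eq:chain}, since our test is randomized there.

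\citet[Theorem 2 of the arXiv version]{Koning2024} proves that under a normal shift, power increases along nested subgroups. He uses the observation, going back to \citet{Lehmann1949}, that the statistic orders the transformations by likelihood. The proof of Theorem~\ref{thm:exact} starts from the same observation, but it needs no group structure.

The proof of Theorem~\ref{thm:main} borrows three ideas. Near orthogonality makes random projections nearly normal \citep{Diaconis1984}. Second moments of Fourier transforms give smooth occupation densities \citep{Berman1969}. Finally, a law with a continuous component can be split so as to allow integration by parts \citep{Bally2016}.

\subsection{Further Research}

Theorem~\ref{thm:main} gives no numerical value for the required sample size. It also says nothing about the increments of power for $R$ between $R_n^*$ and $M$. We have not optimized the exponents in $\eta_n$ and $R_n^*$. Lattice errors, regression-adjusted statistics and designs that are not uniform on their support are not covered. Nor have we studied the variability of the power across realizations of $\z$.

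\pagebreak
\appendix

\section{Technical Results and Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

The upper part of this table recalls symbols from the main text, and the lower part defines some new ones.

\begin{center}
\begin{tabular}{cl}
\hline
Expression & Description\\ \hline
$M$, $R$ & Numbers of mirrored pairs in the design and in the sample\\
$d$ & The smallest attainable value of $R$\\
$S(\w')$ & The statistic of Equation~\ref{eq:score}\\
$f$, $\psi$ & The limiting null density and $f'/f$\\
$T$, $\eta=\eta_n$ & The quantities in Assumption~\ref{ass:rare}\\ \hline
$\Phi$ & The standard normal CDF\\
$\bar F$, $q_u$ & The survival function of $f$, and $\bar F^{-1}(u)$\\
$\Lambda(u)$ & The ratio $f(q_u-\gamma)/f(q_u)$\\
$\E'$, $\PP'$ & Averages over $\w'$ uniform on $\W_D$, with all else fixed\\
$\Delta(\w,\w')$ & The set $\{i:w_i\ne w_i'\}$\\
$\hat g(t)$ & The Fourier transform $\int e^{itx}g(x)\,dx$\\ \hline
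\end{tabular}
\end{center}

We use two elementary facts repeatedly. First, suppose that $N$ of $R+1$ objects are marked, and that $N^-$ marked objects remain after one object is deleted at random. Then $N^-/R$ takes values in $\{(N-1)/R,N/R\}$ and has mean $N/(R+1)$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E\min\Big\{\frac{N^-}{R},2\alpha\Big\}\le\min\Big\{\frac{N}{R+1},2\alpha\Big\},
\end{equation}
and the inequality is strict exactly when $N-1<2\alpha R<N$. Second, for integers $1\le k<R$,
\begin{equation}\label{eq:bern}
\frac{d}{du}\,\E\min\{\Bin(R,u),k\}=R\,\PP\big(\Bin(R-1,u)\le k-1\big).
\end{equation}

\begin{theorem}\label{thm:exact}
Let $\beta>0$ and $\alpha\in(0,1/2)$, and let Assumption~\ref{ass:sph} hold. Then $\POW_{R+1}\ge\POW_R$ for $1\le R<M$, with equality if $R$ is attainable. If $\ell$ is strictly decreasing, the inequality is strict for all other $R$.
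\end{theorem}

\begin{proof}
Fix $\W_{2R}=\{\pm\w_1,\ldots,\pm\w_R\}$. The rank $J=J(\w,\vv)$ depends on $\y$ only through its projection $\vv$ onto $V$. When $\w$ is run, $\vv$ has density $\ell(\|\vv-\beta\w\|)$. The power given the subset is therefore
\[
\POW(\W_{2R})=\frac1{2R}\int_V\sum_{\w\in\W_{2R}}t_{J(\w,\vv)}\,\ell(\|\vv-\beta\w\|)\,d\vv .
\]
All allocations have the same norm, so $\ell(\|\vv-\beta\w\|)$ is a nondecreasing function of $\w^\top\vv$. For almost every $\vv$ the values $\w^\top\vv$ are distinct, and the $R$ largest come one from each pair. The corresponding densities are thus the numbers
\[
L_i(\vv):=\max\{\ell(\|\vv-\beta\w_i\|),\ell(\|\vv+\beta\w_i\|)\}
\]
in decreasing order. Moreover, $t_j=0$ for $j>R$, and $\sum_{j\le N}t_j=\min\{N,2\alpha R\}$. Put $N(\vv,s):=\#\{i:L_i(\vv)>s\}$. Writing $L_i=\int_0^\infty\mathbf{1}\{L_i>s\}\,ds$ gives
\begin{equation}\label{eq:layer}
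\POW(\W_{2R})=\frac12\int_V\int_0^\infty\min\Big\{\frac{N(\vv,s)}{R},2\alpha\Big\}\,ds\,d\vv .
\end{equation}

A uniform sample of $R$ pairs is obtained by deleting one pair at random from a uniform sample of $R+1$ pairs. Applying Equation~\ref{eq:jensen} at each $(\vv,s)$ gives $\POW_R\le\POW_{R+1}$, with equality if $2\alpha R$ is an integer.

Suppose that $2\alpha R$ is not an integer and that $\ell$ is strictly decreasing. For almost every $\vv$ the numbers $L_1,\ldots,L_{R+1}$ are distinct. Since $1\le\lceil2\alpha R\rceil\le R$, exactly $\lceil2\alpha R\rceil$ of them exceed $s$ on an interval of $s$ of positive length. On that interval Equation~\ref{eq:jensen} is strict.
\end{proof}

This proof uses only that the allocations come in mirrored pairs and have equal norms. It therefore also applies to the idealized model of \citet{Krieger2020}. In that model the vectors $\w_i/\sqrt n$ are replaced by unit vectors $\bv{u}_1,\ldots,\bv{u}_R$ with $\bv{u}_i^\top\bv{u}_j=\rho$ for $i\ne j$. The response is $\pm\gamma\bv{u}_i$ plus a standard normal vector, and the test rejects when $J\le k:=\lfloor2\alpha R\rfloor$.

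\begin{theorem}\label{thm:rho}
In this model, if $\gamma>0$ and $1\le k<R$, the power is strictly decreasing in $\rho\in[0,1)$.
\end{theorem}

\begin{proof}
Here $L_i(\vv)$ is the standard normal density at $\vv$ multiplied by $\exp(\gamma|\bv{u}_i^\top\vv|-\gamma^2/2)$. Use Equation~\ref{eq:layer} at level $k/(2R)$ and rescale $s$. The power becomes
\[
\frac{e^{-\gamma^2/2}}{2R}\int_0^\infty\E\min\{N_s,k\}\,ds,\qquad N_s:=\#\{i:e^{\gamma|X_i|}>s\},
\]
where $X_1,\ldots,X_R$ are jointly standard normal with common correlation $\rho$. For $s\le1$ the integrand equals $k$.

Fix $s>1$. Write $X_i=B_\rho+\sqrt{1-\rho}\,Z_i$, where $B$ is a standard Brownian motion and the $Z_i$ are iid standard normal and independent of $B$. Given $B_\rho$, the count $N_s$ is $\Bin(R,\xi_\rho)$, where
\[
\xi_\rho:=\PP\big(e^{\gamma|B_1|}>s\mid B_\rho\big).
\]
Let $\rho_1<\rho_2<1$. The Markov property gives $\E[\xi_{\rho_2}\mid B_{\rho_1}]=\xi_{\rho_1}$. Also, $\xi_{\rho_2}$ is a strictly increasing function of $|B_{\rho_2}|$, so it is nondegenerate given $B_{\rho_1}$. By Equation~\ref{eq:bern}, $u\mapsto\E\min\{\Bin(R,u),k\}$ is strictly concave. Jensen's inequality now shows that the integrand is strictly smaller at $\rho_2$ than at $\rho_1$.
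\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:err}--\ref{ass:imb} hold. Fix $\gamma>0$ and a rational $\alpha\in(0,1/2)$, and let $K$ and $R_n^*$ be as in Equation~\ref{eq:K}. Let $R$ range over attainable values.
\begin{enumerate}
\item[(i)] If $n\to\infty$ and $R\to\infty$ with $R\le R_n^*$, then $R(\POW_M-\POW_R)\to K$ and $R^2(\POW_{R+d}-\POW_R)\to dK$.
\item[(ii)] If $f$ is log-concave, then $K>0$, and there is an $n_0$ such that $\POW_{R+d}>\POW_R$ for all $n\ge n_0$ and all $R\le R_n^*$.
\item[(iii)] If $f$ is not log-concave, then $\alpha$ and $\gamma$ can be chosen so that $K<0$. Whenever $K<0$, there are $n_0$ and $R_0$ such that $\POW_{R+d}<\POW_R$ and $\POW_M<\POW_R$ for all $n\ge n_0$ and $R_0\le R\le R_n^*$.
\end{enumerate}
\end{theorem}

The proof follows four lemmas. Throughout, $n$ is large, and $c,C$ denote positive constants that do not depend on $n$, $R$ or a Fourier variable. Since $e^{-T}\le\eta$ and $T^{20}\le n$, both $e^{-cn}$ and $Te^{-cT^2}$ are $O(\eta)$. For independent uniform allocations, $|\Delta|=n(1-r)/2$ and $\PP(|r|=1)=1/M$. Assumption~\ref{ass:rare} therefore gives
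\begin{equation}\label{eq:far}
\PP\big(|\Delta(\w,\w')|<n/4\big)\le\eta,\qquad 1/M\le\eta .
\end{equation}
Put $h:=\eta^{1/12}$. The $p$-value in the full design and its smoothed version are
\[
p:=\PP'\big(S(\w')\ge S(\w)\big),\qquad \pt:=\E'\,\Phi\Big(\frac{S(\w')-S(\w)}{h}\Big).
\]
For attainable $R$, put $k:=2\alpha R$ and let $2U_R\sim\mathrm{Beta}(k,R-k)$. Put $U_\infty:=\alpha$. In both cases define $g_R(u):=\PP(U_R>u)$.

\begin{lemma}\label{lem:beta}
Let $R\le M$ be attainable.
\begin{enumerate}
\item[(a)] The function $g_R$ is $2R$-Lipschitz, and $|\POW_R-\E g_R(p)|\le R^2\eta$.
\item[(b)] For $R'\in\{R+d,\infty\}$ and $u\in[0,1]$, let $G(u):=\E\min\{u,U_{R'}\}-\E\min\{u,U_R\}$. Then $G\ge0$, $G$ vanishes at $0$ and on $[1/2,1]$, its right derivative is $G'=g_{R'}-g_R$, and
\begin{equation}\label{eq:mass}
\int_0^1G(u)\,du=\frac{\alpha(1-2\alpha)}4\Big(\frac1{R+1}-\frac1{R'+1}\Big).
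\end{equation}
Outside any fixed neighborhood of $\alpha$, both $G$ and $G'$ are $O(e^{-cR})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The variable $2U_R$ is distributed as the $k$th smallest of $R-1$ independent uniforms. Hence
\begin{equation}\label{eq:gR}
g_R(u)=\PP\big(\Bin(R-1,2u)\le k-1\big)\quad\text{for }0\le u\le1/2,
\end{equation}
and $g_R(u)=0$ for $u\ge1/2$. The Lipschitz bound follows by a union bound over the uniforms.

Now draw the other $R-1$ pairs independently with replacement, and count multiplicities in $J$. This changes the rejection probability by at most the probability of a repeated pair, which is at most $R^2/M\le R^2\eta$. Condition on $\w$ and $\z$. If $S(\w)\le0$, then $J\ge R>k$ and $p\ge1/2$. If $S(\w)>0$, then $J-1$ is $\Bin(R-1,2p)$. In both cases the rejection probability is $g_R(p)$.

(b) Equations~\ref{eq:bern} and~\ref{eq:gR} give, for $u\le1/2$,
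\[
\E\min\{u,U_R\}=\int_0^ug_R=\tfrac12\,\E\min\{\Bin(R,2u)/R,\,2\alpha\}.
\]
The right side is nondecreasing in the integer $R$ by Equation~\ref{eq:jensen}. It is at most $\min\{u,\alpha\}$ by Jensen's inequality. Thus $G\ge0$.

Each $U_R$ lies in $[0,1/2]$ and has mean $\alpha$ and variance $\alpha(1-2\alpha)/(2(R+1))$. This gives the stated zeros of $G$. It also gives Equation~\ref{eq:mass}, because $\int_0^1\min\{u,U\}\,du=U-U^2/2$. The bound on $G'$ follows from Hoeffding's inequality in Equation~\ref{eq:gR}. Integrating from $0$ or from $1$ gives the bound on $G$.
\end{proof}

We next split the error law. Let $(x_0,x_1)$ be a bounded interval as in Assumption~\ref{ass:err}. Let $\zeta$ be the probability density on it proportional to $\exp\{-1/((x-x_0)(x_1-x))\}$. For some $\theta\in(0,1)$ and some law $Q_0$,
\[
Q(dx)=\theta\,\zeta(x)\,dx+(1-\theta)\,Q_0(dx).
\]
So we may generate $\z$ in two steps. First place each index in a set $I$, independently with probability $\theta$. Then draw $z_i$ from $\zeta$ if $i\in I$, and from $Q_0$ otherwise. Define
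\[
\partial:=\frac1{\sqrt n}\sum_{i\in I}w_i\frac{\partial}{\partial z_i},\qquad
\tau(\w'):=\frac2n\,|I\cap\Delta(\w,\w')|\in[0,2].
\]
By Equation~\ref{eq:score}, $\partial\{S(\w')-S(\w)\}=-\tau(\w')$. Also $\partial\tau(\w')=0$. Finally, put
\[
H_j(t):=\E'\big[\tau(\w')^je^{itS(\w')}\big],\qquad j=0,\ldots,4 .
\]

\begin{lemma}\label{lem:fourier}
The following bounds hold.
\begin{enumerate}
\item[(a)] $\E|H_j(t)|^2\le C(\eta+e^{-ct^2})$ for all real $t$ and $0\le j\le4$.
\item[(b)] $\E|p-\pt|\le Ch$.
\item[(c)] $\E|\partial^j\pt|^3\le C$ for $1\le j\le4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $\w$, $\w'$ and $\w''$, and let $\Delta=\Delta(\w',\w'')$. The difference $S(\w')-S(\w'')$ is a constant plus $2n^{-1/2}\sum_{i\in\Delta}w_i'z_i$. Given $I$, its characteristic function thus has modulus at most $|\hat\zeta(2t/\sqrt n)|^{|I\cap\Delta|}$. Since $\zeta$ is a density, $|\hat\zeta(s)|\le1-c\min\{s^2,1\}$. If $|\Delta|\ge n/4$, the average of our bound over $I$ is
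\begin{equation}\label{eq:cf}
\big(1-\theta+\theta|\hat\zeta(2t/\sqrt n)|\big)^{|\Delta|}\le e^{-c\min\{t^2,n\}}\le e^{-ct^2}+C\eta .
\end{equation}
Expand $|H_j(t)|^2$ as an average over independent $\w'$ and $\w''$, and take its expectation given $(\w,I)$. The factors $\tau$ are then fixed and at most $2$. Equations~\ref{eq:far} and~\ref{eq:cf} give (a).

(b) Let $X:=S(\w')-S(\w)$, with $\w'$ uniform and independent of everything else. The same argument with $\w''=\w$ gives $|\E e^{itX}|\le C(\eta+e^{-ct^2})$. Therefore
\[
\E|p-\pt|\le\E\,\Phi(-|X|/h)\le\E e^{-X^2/(2h^2)}
=\frac h{\sqrt{2\pi}}\int e^{-h^2t^2/2}\,\E e^{itX}\,dt\le C(\eta+h).
\]

(c) The $j$th derivative of $x\mapsto\Phi(x/h)$ is $(2\pi)^{-1}\int(it)^{j-1}e^{itx-h^2t^2/2}\,dt$. Hence
\[
|\partial^j\pt|\le\int|t|^{j-1}e^{-h^2t^2/2}\,|H_j(t)|\,dt .
\]
Since $|H_j|\le16$, part (a) bounds the $L^3$ norm of $H_j(t)$ by $C(\eta^{1/3}+e^{-ct^2})$. By Minkowski's inequality, the $L^3$ norm of $\partial^j\pt$ is at most $C(\eta^{1/3}h^{-j}+1)$. This is bounded because $h^4=\eta^{1/3}$.
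\end{proof}

The next lemma is a local limit theorem for the reference distribution, with a very small failure probability. Define the random density
\[
f_n(s):=\E'\Big[\frac1h\,\phi\Big(\frac{S(\w')-s}{h}\Big)\Big],\qquad\text{so that}\qquad \pt=\int_{S(\w)}^\infty f_n(s)\,ds .
\]

\begin{lemma}\label{lem:local}
For every fixed $\varepsilon>0$, $\PP(\sup_s|f_n(s)-f(s)|>\varepsilon)=O(\eta^{1/3})$. Moreover, $\pt$ converges in distribution to the law on $(0,1)$ with density $\Lambda$.
\end{lemma}

\begin{proof}
By Fourier inversion,
\[
2\pi\sup_s|f_n(s)-f(s)|\le\int\big|H_0(t)e^{-h^2t^2/2}-\hat f(t)\big|\,dt .
\]
We bound this integral by deterministic terms that tend to zero and random terms of expectation $O(\eta^{1/3})$, outside an event of probability at most $\eta$. Markov's inequality then gives the first claim.

\emph{High frequencies.} We have $\int_{|t|>T}|\hat f|\to0$. By Lemma~\ref{lem:fourier}(a),
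\[
\E\int_{|t|>T}|H_0(t)|e^{-h^2t^2/2}\,dt\le C\big(\eta^{1/2}/h+e^{-cT^2}\big)=O(\eta^{1/3}).
\]

\emph{The treatment term.} Let $\lambda$ be the largest eigenvalue of $\Sigma:=\E'[\w'\w'^\top]$. Then $\lambda^2\le\operatorname{tr}\Sigma^2=n^2\E r^2\le n^2(n^{-2\kappa}+\eta)$. Since $\eta=O(1/n)$ and $\kappa\le1/2$,
\begin{equation}\label{eq:lambda}
\lambda/n\le Cn^{-\kappa}=CT^{-10}.
\end{equation}
Put $H(t,\z):=\E'\exp\{it(b(\w')+\w'^\top\z/\sqrt n)\}$. For every $\w$ we have $\E'r(\w,\w')^2\le\lambda/n$. Hence $|H_0(t)-H(t,\z)|\le C|t|T^{-5}$, and the integral of this bound over $|t|\le T$ tends to zero.

\emph{The mean.} Let $\hat Q$ be the characteristic function of $Q$. Every allocation has equal arms, so
\[
\E H(t,\z)=\E'\big[e^{itb(\w')}\big]\,|\hat Q(t/\sqrt n)|^n\to\hat f(t)
\]
for each $t$. Since $|\hat Q|\le1-\theta+\theta|\hat\zeta|$, the left side has modulus at most $e^{-ct^2}$ for $|t|\le T$. By dominated convergence,
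\[
\int_{|t|\le T}\big|e^{-h^2t^2/2}\,\E H(t,\z)-\hat f(t)\big|\,dt\to0 .
\]

\emph{The fluctuation.} It remains to bound $\int_{|t|\le T}|H(t,\z)-\E H(t,\z)|\,dt$. Let $\bar\z$ be $\z$ with each coordinate clipped to $[-T,T]$. Then $\PP(\bar\z\ne\z)\le\eta$, and the means of $H(t,\z)$ and $H(t,\bar\z)$ differ by at most $2\eta$. Since $T\eta\to0$, we may replace $\z$ by $\bar\z$.

We use the following consequence of \citet[Corollary 3]{BLM2003}. Let $Z$ be a function of independent variables, and let $Z^{(i)}$ be its value when the $i$th variable is replaced by an independent copy. If $\sum_i(Z-Z^{(i)})^2\le v$ almost surely, then $\PP(|Z-\E Z|>s)\le2e^{-s^2/(4v)}$.

Let $|t|\le T$, and let $A$ be the real or imaginary part of $H(t,\cdot)$. For a unit vector $\bv{u}$,
\[
|\bv{u}^\top\nabla A|\le|t|\,\E'|\bv{u}^\top\w'|/\sqrt n\le T\sqrt{\lambda/n}.
\]
Also $|\partial^2A/\partial z_i^2|\le T^2/n$. By Taylor's theorem, changing coordinate $i$ within $[-T,T]$ changes $A$ by at most $2T|\partial A/\partial z_i|+2T^4/n$, where the derivative is taken at the original point. By Equation~\ref{eq:lambda} and $n\ge T^{20}$, for $Z=A(\bar\z)$ we may take
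\[
v=8T^4\lambda/n+8T^8/n\le CT^{-6}.
\]
It follows that $|H(t,\bar\z)-\E H(t,\bar\z)|$ exceeds $2T^{-2}$ with probability at most $4e^{-cT^2}$. The set of $t\in[-T,T]$ where this happens thus has expected length at most $8Te^{-cT^2}=O(\eta)$. The integral is at most $4/T$ plus twice that length. This proves the first claim.

For the second claim, recall that $f_n$ and $f$ are probability densities. If $\sup|f_n-f|\le\varepsilon$, then
\begin{equation}\label{eq:scheffe}
|\pt-\bar F(S(\w))|\le\int|f_n-f|=2\int(f-f_n)_+\le2\int\min\{f,\varepsilon\},
\end{equation}
and the right side tends to zero with $\varepsilon$. The characteristic function of $S(\w)$ is $e^{it\gamma}\E H(t,\z)$, so $S(\w)$ converges in distribution to the density $f(\cdot-\gamma)$. Hence $\PP(\pt\le u)\to\bar F(q_u-\gamma)$ for $u\in(0,1)$. The derivative of this limit is $\Lambda(u)$.
\end{proof}

Fix a smooth function $\chi:\reals\to[0,1]$ that equals one near $\alpha$ and has compact support in $(0,1/2)$.

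\begin{lemma}\label{lem:smooth}
There are random variables $\Theta\in[0,1]$ with $\PP(\Theta\ne\chi(\pt))=O(\eta^{1/3})$ such that the measure $\E[\Theta\,\mathbf{1}\{\pt\in du\}]$ has a continuously differentiable density $m_n$. Moreover, $m_n\to\chi\Lambda$ and $m_n'\to(\chi\Lambda)'$ uniformly.
\end{lemma}

\begin{proof}
Let $\Gamma:=-\partial\pt$. We first bound $\Gamma$ from below. Since $\tau\ge0$ and $\phi\le1$,
\[
\Gamma=\E'\Big[\frac{\tau(\w')}h\,\phi\Big(\frac{S(\w')-S(\w)}h\Big)\Big]
\ge\frac\theta4\Big\{f_n(S(\w))-\frac1h\,\PP'\big(\tau(\w')<\theta/4\big)\Big\}.
\]
Choose $u_0>0$ such that $\chi$ is supported in $[u_0,1/2]$. Let $2c_1>0$ be the minimum of $f$ on the compact set $\{s:u_0/2\le\bar F(s)\le3/4\}$. Choose $\varepsilon\le c_1$ so small that the bound in Equation~\ref{eq:scheffe} is at most $u_0/2$. If $\chi(\pt)\ne0$ and $\sup|f_n-f|\le\varepsilon$, then $S(\w)$ lies in that compact set, and so $f_n(S(\w))\ge c_1$.

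Given $\w$ and $\w'$, the variable $n\tau(\w')/2$ is $\Bin(|\Delta(\w,\w')|,\theta)$. Equation~\ref{eq:far} and Hoeffding's inequality give $\E\,\PP'(\tau(\w')<\theta/4)=O(\eta)$. By Markov's inequality, the second term in braces exceeds $c_1/2$ with probability $O(\eta/h)$. With $c_0:=\theta c_1/8$, Lemma~\ref{lem:local} now yields
\[
\PP\big(\chi(\pt)\ne0,\ \Gamma<c_0\big)=O(\eta^{1/3}).
\]
Let $\omega:\reals\to[0,1]$ be smooth, equal to zero on $(-\infty,c_0/2]$ and equal to one on $[c_0,\infty)$. Then $\Theta:=\chi(\pt)\,\omega(\Gamma)$ satisfies the first claim.

We now integrate by parts. Put
\[
Y:=\frac1{\sqrt n}\sum_{i\in I}w_i\,(\log\zeta)'(z_i).
\]
Condition on $\w$, $I$ and $(z_i)_{i\notin I}$. The remaining coordinates have density $\prod_{i\in I}\zeta(z_i)$ on an open cube, and this density vanishes faster than any power of the distance to the boundary. Thus $\E[\partial A]=-\E[AY]$ holds conditionally, for every smooth $A$ that together with its gradient grows at most like a power of the inverse distance. All functions below are of this kind.

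Every derivative of $\log\zeta$ has all moments under $\zeta$, and $(\log\zeta)'$ has mean zero. Hence $\E Y^4\le C$. By Minkowski's inequality, the variables
\[
\partial Y=n^{-1}\sum_{i\in I}(\log\zeta)''(z_i),\qquad
\partial^2Y=n^{-3/2}\sum_{i\in I}w_i(\log\zeta)'''(z_i)
\]
are also bounded in $L^3$.

For $A$ that vanishes on $\{\Gamma<c_0/2\}$, define $\mathcal{L}A:=\partial(A/\Gamma)+YA/\Gamma$. This again vanishes on $\{\Gamma<c_0/2\}$. Since $\partial e^{is\pt}=-is\Gamma e^{is\pt}$, integration by parts gives $\E[e^{is\pt}A]=(is)^{-1}\E[e^{is\pt}\mathcal{L}A]$ for $s\ne0$. Three applications give
\[
\big|\E[e^{is\pt}\Theta]\big|\le|s|^{-3}\,\E|\mathcal{L}^3\Theta| .
\]
By the product and chain rules, $\mathcal{L}^3\Theta$ is a polynomial of degree at most three in
\[
\partial\pt,\quad\partial^2\pt,\quad\partial^3\pt,\quad\partial^4\pt,\quad Y,\quad\partial Y,\quad\partial^2Y,
\]
because each application of $\mathcal{L}$ raises the degree by at most one. Its coefficients are fixed linear combinations of terms $\chi^{(i)}(\pt)\,\omega^{(j)}(\Gamma)\,\Gamma^{-l}$ with $l\ge0$, and these are bounded uniformly in $n$. Lemma~\ref{lem:fourier}(c) and H\"older's inequality give $\E|\mathcal{L}^3\Theta|\le C$.

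The Fourier transform $\E[e^{is\pt}\Theta]$ is therefore bounded by $\min\{1,C|s|^{-3}\}$, uniformly in $n$. By Lemma~\ref{lem:local} and the first claim, it converges pointwise to the Fourier transform of $\chi\Lambda$. By dominated convergence it also converges in $L^1((1+|s|)\,ds)$. Fourier inversion gives the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $dq_u/du=-1/f(q_u)$,
\begin{equation}\label{eq:Lprime}
\Lambda'(u)=-\frac{f(q_u-\gamma)}{f(q_u)^2}\big\{\psi(q_u-\gamma)-\psi(q_u)\big\}.
\end{equation}
In particular, $K=-\alpha(1-2\alpha)\Lambda'(\alpha)/4$.

(i) Lemmas~\ref{lem:beta}(a) and~\ref{lem:fourier}(b) give
\begin{equation}\label{eq:approx}
\POW_R=\E g_R(\pt)+O(R^2\eta+Rh).
\end{equation}
The full test always rejects if $p\le\alpha$, and it never rejects if $p\ge\alpha+1/(2M)$. Hence
\[
|\POW_M-\E g_\infty(\pt)|\le\PP\big(|p-\pt|>\sqrt h\big)+\PP\big(|\pt-\alpha|\le\sqrt h+\eta\big)=O(\sqrt h).
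\]
Here we used Lemma~\ref{lem:fourier}(b) for the first term, and the uniform boundedness of $m_n$ in Lemma~\ref{lem:smooth} for the second. For $R\le\eta^{-1/40}$,
\[
R^2\big(R^2\eta+Rh+\eta^{1/3}\big)\to0,\qquad R\sqrt h\to0 .
\]
Let $G$ be as in Lemma~\ref{lem:beta}(b). With $R'=R+d$ we obtain $\POW_{R+d}-\POW_R=\E G'(\pt)+o(R^{-2})$. With $R'=\infty$ we obtain $\POW_M-\POW_R=\E G'(\pt)+o(R^{-1})$.

In both cases $|G'|\le1$, and $G'=O(e^{-cR})$ wherever $\chi\ne1$. Lemma~\ref{lem:smooth} therefore gives
\[
\E G'(\pt)=\int_0^1G'm_n+O(e^{-cR}+\eta^{1/3})=-\int_0^1G\,m_n'+o(R^{-2}).
\]
By Lemma~\ref{lem:beta}(b), $G/\int G$ is a probability density that concentrates at $\alpha$ as $R\to\infty$. The functions $m_n'$ converge uniformly to the bounded continuous function $(\chi\Lambda)'$, whose value at $\alpha$ is $\Lambda'(\alpha)$. Thus
\[
\int_0^1G\,m_n'=\big(\Lambda'(\alpha)+o(1)\big)\int_0^1G,
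\]
and Equation~\ref{eq:mass} gives both limits. The argument applies equally along any subsequence of sample sizes.

(ii) The function $\psi$ is nonincreasing, real analytic and not constant, so it is strictly decreasing. By Equation~\ref{eq:Lprime}, $\Lambda'<0$ on $(0,1)$ and $K>0$.

Suppose the claim fails along a sequence of pairs $(n,R)$ with $n\to\infty$. After passing to a subsequence, either $R\to\infty$ or $R$ is constant. The first case contradicts (i). In the second case, take $R'=R+d$. Equation~\ref{eq:approx} and Lemma~\ref{lem:local} give
\[
\POW_{R+d}-\POW_R\to\int_0^{1/2}G'\Lambda=-\int_0^{1/2}G\Lambda'>0,
\]
which is again a contradiction. The boundary term at $1/2$ vanishes because $G(1/2)=0$. The one at $0$ vanishes because $0\le G(u)\Lambda(u)\le u\Lambda(u)\le\int_0^u\Lambda\to0$.

(iii) If $f$ is not log-concave, then $\psi'>0$ on some open interval. Since $\psi'$ is even, we may take this interval inside $(0,\infty)$. Choose $q$ in it such that $\alpha=\bar F(q)$ is rational, and choose $\gamma>0$ such that $q-\gamma$ is also in it. Then $\alpha<1/2$ and $\psi(q-\gamma)<\psi(q)$, so $K<0$.

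Finally, let $K<0$. If no $n_0$ and $R_0$ existed, one of the two inequalities would fail along a sequence with $n\to\infty$, $R\to\infty$ and $R\le R_n^*$. This contradicts (i).
\end{proof}

\end{document}
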